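\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{Global Synchronization of Diffusively Time-Delay Coupled Semipassive Systems: Which Regions Are Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We study which synchronization regions can occur in connected undirected networks of identical nonlinear systems with diffusive time-delayed coupling. The systems satisfy an exponential form of strict semipassivity and have exponentially convergent internal dynamics. Synchronization is understood to be global and exponential. Fix any upper bounds on the number of nodes and the delay, and any positive lower and upper bounds on the nonzero eigenvalues of the coupling matrix. We prove that, within these bounds, a set of pairs (coupling matrix, delay) is the exact synchronization set of some such system \emph{if and only if} it is open and closed under passing to quotient networks. A scalar output suffices. Thus, on any compact rectangle of positive coupling strengths and nonnegative delays, the region of a given graph can be any open set. Moreover, the maximum tolerable delays of finitely many graphs, optimized over all coupling strengths, can be prescribed freely, subject only to the order imposed by quotients. In particular, the unimodal shape, the eigenratio law and the optimality of all-to-all coupling, which hold for known Lyapunov estimates, can all fail for the true region.

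\section{Introduction}

Neurons, vehicles in a platoon and cooperating robots synchronize by exchanging signals that arrive late. Two design questions follow. For which coupling strengths $\gamma$ and delays $\tau$ does a network synchronize from all initial conditions? Which topology tolerates the largest delay?

A standard setting for these questions is the class of semipassive systems with convergent internal dynamics \cite{PN}. Steur and Nijmeijer \cite{SN} showed that such systems synchronize when $\gamma$ is large and $\gamma\tau$ is small, provided that solutions are bounded. Murguia, Nijmeijer and Ruths \cite{MNR} analyzed the region certified by a Lyapunov--Razumikhin function and obtained three laws. The region is bounded by a unimodal curve. Its height depends on the graph only through the Laplacian eigenratio $\lambda_k/\lambda_2$. All-to-all networks are optimal. They point out that the certified region may be conservative, but their simulations of Hindmarsh--Rose neurons follow the same laws. This raises the question of which laws the \emph{true} region obeys.

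For local synchronization, the role of the graph is understood. The master stability function \cite{PC} reduces the problem to the Laplacian spectrum, and Steur, Michiels, Huijberts and Nijmeijer \cite{SMHN} carry this out for delayed coupling. They also give global results for a class of systems. Without delay, local regions can be disconnected \cite{DCH}, and the Wu--Chua conjecture \cite{WC}, which compares networks through $\gamma\lambda_2$, fails in general \cite{Pec}. For the Kuramoto model, there is numerical evidence that cospectral graphs can differ in global behavior \cite{SE}, and detecting nonsynchronous stable equilibria is NP-hard \cite{Tay,Can}. We know of no earlier characterization of the possible global regions, or of the implications that hold between different networks.

This manuscript gives that characterization on every bounded parameter window (Theorem 1). There are exactly two laws: synchronization survives small changes of parameters, and it passes from a network to its quotients. The main step is Theorem 2. It modifies any given system with scalar output, away from its attractor, so that within the window synchronization is lost exactly on the networks having a quotient in a prescribed compact set. These results do not contradict the sufficient conditions of Ref.~\cite{MNR}. They show that the three laws describe the estimate and do not follow from the hypotheses on the systems.

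Several ingredients have classical origins. Lifting solutions from a quotient network is standard \cite{GST}. That anonymous nodes cannot distinguish a graph from its covers goes back to Angluin \cite{Ang}, and checking a global property through local labels is the idea of proof labeling schemes \cite{KKP}. Our use of a drift that vanishes only on a prescribed compact set is modeled on Wilson's plug \cite{Wil}. The stability proof uses averaging.

Section 2 collects definitions and Section 3 states the problem. Section 4 contains the results, Section 5 treats two neuron models, and Section 6 concludes. The longer proofs are in the appendix.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\one$ for the vector of ones, and $\Pi=\Pi_k=I_k-\one\one^T/k$. The imaginary unit is $\ii$. Given an upper bound $T>0$ on the delay, $x_t$ is the history $s\mapsto x(t+s)$ on $[-T,0]$, and $\|x_t\|$ is its supremum norm. Histories are continuous. We abbreviate $x^\tau(t)=x(t-\tau)$.

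\subsection{Communication Graphs}

Graphs are weighted, undirected and connected, with $k\ge2$ nodes unless stated otherwise. The Laplacian $L$ has off-diagonal entries $-a_{ij}\le0$, zero row sums, and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_k$. The \emph{matrix of a map} $\phi$ between node sets has entries $P_{i\alpha}=1$ if $\phi(i)=\alpha$, and $0$ otherwise.

\begin{definition}
A Laplacian $L'$ is a \emph{quotient} of $L$ if $LP=PL'$, where $P$ is the matrix of a surjection from the nodes of $L$ onto the nodes of $L'$.
\end{definition}

Equivalently, every node of the class $\phi^{-1}(\alpha)$ is joined to each other class $\phi^{-1}(\beta)$ with total weight $a'_{\alpha\beta}$. The eigenvalues of $L'$ are eigenvalues of $L$. Since $P^TPL'=P^TLP$ is symmetric and $L'$ is symmetric and connected, all classes have the same size. A quotient with $k$ nodes is just a relabeling of $L$.

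\subsection{Semipassive and Convergent Systems}

Consider a system $\Sigma$ of the form
\begin{equation}\label{node}
\dot\zeta=q(\zeta,y),\qquad \dot y=a(\zeta,y)+u,
\end{equation}
with state $x=(\zeta,y)\in\R^n$, input and output $u,y\in\R^m$, and smooth $q,a$.

\begin{definition}
The system $\Sigma$ is \emph{admissible} if the following hold.

\noindent\textbf{(H1)} There are a radially unbounded $\mathcal C^1$ function $V\ge0$ and $\varepsilon>0$ such that, for every $\delta>0$ and some $c_\delta>0$,
\begin{equation}\label{H1}
\dot V\le y^Tu-\varepsilon V-\delta|y|^2+c_\delta\qquad\text{for all }x,u.
\end{equation}
\textbf{(H2)} There is a matrix $Q=Q^T>0$ with $Q\frac{\partial q}{\partial\zeta}+\big(\frac{\partial q}{\partial\zeta}\big)^TQ\le-I$ everywhere.
\end{definition}

Condition (H1) is an exponential form of strict semipassivity. It implies hypothesis (H4.1) of Ref.~\cite{MNR} for every $\delta$. Since $u$ is arbitrary, it forces $\partial V/\partial y=y^T$. Condition (H2) is the Demidovich condition, which is (H4.2) of Ref.~\cite{MNR}. It makes the $\zeta$-equation a contraction. Hence a periodic signal $y$ has a unique periodic response $\zeta$, bounded in terms of $\sup|y|$, and responses depend on bounded signals with exponentially fading memory \cite{Pav}.

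\section{System Description and Problem Statement}

Let $k$ copies of $\Sigma$ be coupled by
\begin{equation}\label{coup}
u_i(t)=\gamma\sum_ja_{ij}\big(y_j(t-\tau)-y_i(t-\tau)\big),\qquad\gamma>0,\ \tau\ge0.
\end{equation}
The network is specified by the \emph{configuration} $c=(\Lambda,\tau)$, where $\Lambda=\gamma L$. A quotient of $c$ is a configuration $(\Lambda',\tau)$, with the same delay, in which $\Lambda'$ is a quotient of $\Lambda$. The synchronization error of the stacked state is $e=(\Pi\otimes I_n)x$.

\begin{definition}
The configuration $c$ \emph{synchronizes} $\Sigma$ if, for every bounded set of initial histories, there are $C,\mu>0$ such that $|e(t)|\le Ce^{-\mu t}\|e_0\|$ for $t\ge0$. The set of these configurations is $\cS(\Sigma)$.
\end{definition}

The synchronization region of a graph is $\{(\gamma,\tau):(\gamma L,\tau)\in\cS(\Sigma)\}$. Its \emph{maximum time-delay} is
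\[
\tau^*(L)=\sup_{\gamma>0}\bar\tau(\gamma L),\qquad
\bar\tau(\Lambda)=\inf\{\tau\ge0:(\Lambda,\tau)\notin\cS(\Sigma)\}.
\]
For $\Gamma\ge1$ and $T>0$, the \emph{window} $\cW=\cW(\Gamma,T)$ is the set of configurations, with any number of nodes, such that
\[
1/\Gamma\le\lambda_2(\Lambda)\le\lambda_k(\Lambda)\le\Gamma,\qquad0\le\tau\le T.
\]
Let $\cW_K$ consist of those with at most $K$ nodes. It is a compact space, being a finite disjoint union of closed bounded sets. Every finite set of configurations lies in some $\cW_K$.

\medskip\noindent\textbf{Problem.} Which subsets of $\cW_K$ equal $\cS(\Sigma)\cap\cW_K$ for an admissible $\Sigma$?

\section{Main Results}

We begin with a bound on solutions that is independent of the number of nodes.

\begin{lemma}\label{bound}
Let $k\ge1$, $\Lambda_{ii}\le\Gamma$ and $\tau\le T$. If \eqref{H1} holds at every node along a solution, then
\[
V(x_i(t))\le V_*+Ce^{-\varepsilon't}.
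\]
Here $V_*$ and $\varepsilon'>0$ depend only on $\Gamma$, $T$ and the constants in \eqref{H1}, and $C$ is uniform on bounded sets of initial histories. In particular, solutions of admissible networks exist for all $t\ge0$.
\end{lemma}

\noindent\textbf{Proof:} Take $\delta=5\Gamma$, and $\varepsilon'\le\varepsilon$ with $e^{\varepsilon'T}\le2$. Let $J_i(t)=\int_{-T}^te^{-\varepsilon'(t-s)}|y_i(s)|^2ds$ and $J=\max_iJ_i$, so that $J(t-\tau)\le2J(t)$. We have
\[
y_i^Tu_i\le\Gamma|y_i|^2+\tfrac12\sum_j\gamma a_{ij}\big(|y_i^\tau|^2+|y_j^\tau|^2\big).
\]
Integrating \eqref{H1} therefore gives
\[
V(x_i(t))+4\Gamma J_i(t)\le h(t)+2\Gamma J(t),\qquad h(t)=c_\delta/\varepsilon'+C_0e^{-\varepsilon't},
\]
where $C_0=\max_i\big(V(x_i(0))+4\Gamma J_i(0)\big)$. Choosing $i$ with $J_i=J$ shows that $2\Gamma J\le h$. Hence $V(x_i)\le2h$ for all $i$. \qed

\begin{theorem}\label{main}
Let $\Gamma\ge1$, $T>0$ and $K\ge2$. For $\cS\subset\cW_K$, the following are equivalent.

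\noindent\textbf{(i)} There is an admissible system $\Sigma$ with $\cS(\Sigma)\cap\cW_K=\cS$.

\noindent\textbf{(ii)} The set $\cS$ is relatively open in $\cW_K$ and contains all quotients of its elements.

\noindent If (ii) holds, $\Sigma$ can be chosen with scalar output, and such that every configuration in $\cW_K\setminus\cS$ has a nonempty open set of histories whose solutions converge to nonsynchronous periodic solutions.
\end{theorem}

The hard direction follows from the next result, which applies to any given system and to networks of every size.

\begin{theorem}\label{surg}
Let $\Sigma$ be admissible with $m=1$, and let $\cN\subset\cW_K$ be compact. For every sufficiently large $R$ there is an admissible system $\hat\Sigma$, with state $(\zeta,\xi,y)$ and scalar output $y$, such that:

\noindent\textbf{(a)} On $\{y\le R\}$, the system $\hat\Sigma$ consists of $\Sigma$ and a decoupled, exponentially stable linear equation for $\xi$. Every solution of $\hat\Sigma$ with $u=0$ eventually stays in $\{y<R\}$.

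\noindent\textbf{(b)} If $c\in\cW$ has no quotient in $\cN$, then $c\in\cS(\hat\Sigma)$ if and only if $c\in\cS(\Sigma)$.

\noindent\textbf{(c)} If $c\in\cW$ has a quotient in $\cN$, then the solutions from a nonempty open set of histories converge to nonsynchronous periodic solutions.
\end{theorem}

By (a), the two isolated systems have the same attractor, and the same linearization along it up to a decoupled stable block. Local synchronization tests therefore give the same verdict for $\Sigma$ and $\hat\Sigma$. The added state $\xi$ has dimension $O(K^3)$.

\begin{corollary}[Shape and comparison]\label{shape}
\textbf{(a)} Let $L$ be a Laplacian and let $\mathcal O$ be a relatively open subset of a rectangle $[\gamma_-,\gamma_+]\times[0,T]$, $\gamma_->0$. There is an admissible system whose synchronization region for $L$ meets the rectangle exactly in $\mathcal O$.

\noindent\textbf{(b)} Let $c,c'$ be configurations. The implication $c\in\cS(\Sigma)\Rightarrow c'\in\cS(\Sigma)$ holds for all admissible $\Sigma$ if and only if $c'$ is a quotient of $c$.
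\end{corollary}

The true region can thus have any number of peaks, holes and islands. Part (b) lists all valid comparisons of Wu--Chua type between two networks in this class. The next two results involve no window, since $\gamma$ ranges over $(0,\infty)$.

\begin{corollary}[Maximum time-delays]\label{rank}
Let $L_1,\dots,L_N$ be Laplacians and $t_1,\dots,t_N\in(0,\infty)$. There is an admissible system with $\tau^*(L_j)=t_j$ for all $j$ if and only if $t_i\le t_j$ whenever a positive multiple of $L_j$ is a quotient of $L_i$.
\end{corollary}

For the connected unweighted graphs on $k$ nodes, taken up to isomorphism, the condition is empty. Every assignment of positive maximum time-delays to these graphs occurs. The path can outperform the complete graph by any factor, and nonisomorphic cospectral graphs can differ by any factor.

\begin{corollary}[Complexity]\label{hard}
For each $\varrho>1$ there is one admissible system with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes graphs with $\tau^*\le1$ from graphs with $\tau^*\ge\varrho$. This holds even for unweighted regular graphs with $k\ge12$ nodes and $\lambda_k/\lambda_2\le k/(k-6)$.
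\end{corollary}

Finally, the phenomenon does not depend on fine tuning, apart from the exact position of the boundary.

\begin{proposition}[Robustness]\label{rob}
Let $\cS$ satisfy (ii) of Theorem \ref{main} and let $\cS'\subset\cS$ be compact. There is an admissible system with scalar output for which every $c\in\cS'$ synchronizes, while every $c\in\cW_K\setminus\cS$ has a nonempty open set of histories with $\inf_{t\ge0}|e(t)|>0$. Both properties persist under all sufficiently $\mathcal C^1$-small smooth perturbations of $(q,a)$ supported in a given compact set.
\end{proposition}

\section{Examples}

\textbf{A. A neuron that synchronizes on a whole window.} Consider the FitzHugh--Nagumo type system $\Sigma_{\Gamma,T}$:
\begin{equation}\label{FHN}
\dot\zeta_1=y-\zeta_1,\qquad\dot\zeta_2=\nu(y-\zeta_2),\qquad
\dot y=\eta y-y^3-b(y-\zeta_1)-\zeta_2+u,
\end{equation}
with $\eta=1/(4\Gamma)$, $b=3\Gamma(2+T+T^2)$, $s_0=\eta/(4+4b)$ and $\nu=\eta s_0/4$.

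\begin{lemma}\label{base}
The system \eqref{FHN} is admissible, and $\cW(\Gamma,T)\subset\cS(\Sigma_{\Gamma,T})$. There is $\lambda_+$ such that the origin of a network has an unstable mode transversal to $\{e=0\}$ in each of the following cases:
\[
\lambda_2(\Lambda)<\eta/2;\qquad\qquad\lambda_k(\Lambda)\ge\lambda_+\ \text{ and }\ \tau=2/\lambda_k(\Lambda).
\]
\end{lemma}

\noindent\textbf{Proof:} Condition (H2) is clear. For $V=\frac12(y^2+b\zeta_1^2+\zeta_2^2/\nu)$,
\[
\dot V=yu+\eta y^2-y^4-b(y-\zeta_1)^2-\zeta_2^2.
\]
This gives (H1), because $(y-\zeta_1)^2\ge\zeta_1^2/2-y^2$.

In a network, let a tilde denote multiplication of a stacked variable by $\Pi$, and put $z=\tilde y-\tilde\zeta_1$, the derivative of $\tilde\zeta_1$. For $t\ge\tau$ we have $\tilde y-\tilde y^\tau=z-z^\tau+\int_{t-\tau}^tz$. Hence, on $\cW$,
\[
-2\tilde y^T\Lambda\tilde y^\tau\le-\frac{|\tilde y|^2}{\Gamma}+\Gamma|\tilde y-\tilde y^\tau|^2
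\le-\frac{|\tilde y|^2}{\Gamma}+3\Gamma\Big(|z|^2+|z^\tau|^2+T\int_{t-\tau}^t|z|^2\Big).
\]
Also $\sum_i\tilde y_iy_i^3\ge0$. So the functional
\[
U=|\tilde y|^2+b|\tilde\zeta_1|^2+\frac{|\tilde\zeta_2|^2}{\nu}+3\Gamma\int_{-\tau}^0\big(1+(T+1)(s+\tau)\big)|z(t+s)|^2ds
\]
satisfies
\[
\dot U\le-\frac{|\tilde y|^2}{2\Gamma}-b|z|^2-2|\tilde\zeta_2|^2-3\Gamma\int_{t-\tau}^t|z|^2\le-\mu U
\]
for some $\mu>0$. Gronwall's inequality on $[0,\tau]$ completes the proof of synchronization.

At the origin, the mode with Laplacian eigenvalue $\lambda$ has characteristic function
\[
s-\eta+\frac{bs}{s+1}+\frac{\nu}{s+\nu}+\lambda e^{-s\tau}.
\]
If $\lambda<\eta/2$, it is negative at $s_0$ and so has a positive root. If $\tau=2/\lambda$, substitute $s=\lambda s'$ and divide by $\lambda$. This gives $s'+e^{-2s'}+O(1/\lambda)$ on $\operatorname{Re}s'\ge0$. Since $2>\pi/2$, the function $s'+e^{-2s'}$ has a root with positive real part \cite{HVL}. Rouch\'e's theorem gives the claim for large $\lambda$. \qed

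\medskip
The origin is the only equilibrium of the isolated system \eqref{FHN}, and it is unstable. Synchronization in our constructions is therefore not just convergence to a stable rest state.

\medskip\noindent\textbf{B. Hindmarsh--Rose neurons.} The model simulated in Ref.~\cite{MNR} is
\[
\dot\zeta_1=1-5y^2-\zeta_1,\quad\dot\zeta_2=0.005(4y+6.472-\zeta_2),\quad
\dot y=-y^3+3y^2+\zeta_1-\zeta_2+3.25+u.
\]
It satisfies (H2). For $V=\frac12y^2+\frac1{50}\zeta_1^2+25\zeta_2^2$, the bound $\frac15|\zeta_1|y^2\le\frac1{50}\zeta_1^2+\frac12y^4$ gives
\[
\dot V\le yu-\tfrac12y^4-\tfrac1{50}\zeta_1^2-\tfrac14\zeta_2^2+3y^3+y\zeta_1+3.25y+\tfrac1{25}\zeta_1+1.618\zeta_2,
\]
and (H1) follows from Young's inequality. So Theorem \ref{surg} applies. For instance, any compact set can be cut out of the synchronization region of the all-to-all network on $k$ nodes. The neuron keeps its attractor and its local synchronization properties, and within the window the other unweighted graphs on $k$ nodes keep their regions.

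\section{Conclusions}

For admissible systems on a bounded window, openness and passage to quotients are the only restrictions on global synchronization. Quotients are also the only restriction on the positive finite maximum time-delays of finitely many graphs. Spectral design rules remain valid as sufficient conditions. To hold for the true global region, they need assumptions beyond semipassivity, convergence and the linearization along the attractor. Our systems are built for the purpose, and their dimension grows with $K$. We do not determine the global region of the unmodified Hindmarsh--Rose neuron, or which regions occur in a fixed dimension.

\appendix
\section{Proofs}

\subsection{Persistence of synchronization}

\begin{lemma}\label{open}
Let $\Sigma$ be admissible and $c\in\cS(\Sigma)$. Then $c'\in\cS(\Sigma')$ whenever $c'$ is close to $c$ and $\Sigma'$ is a sufficiently $\mathcal C^1$-small perturbation of $\Sigma$ supported in a fixed compact set.
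\end{lemma}

\noindent\textbf{Proof:} Take $\Gamma>\lambda_k(\Lambda)$ and $T>\tau$. The perturbed systems are admissible, with a common $V$ and common constants in \eqref{H1}. By Lemma \ref{bound}, there is a ball $\mathcal B$ of histories in which all perturbed solutions eventually stay, after a time that is uniform on bounded sets. Solutions starting in a bounded set are uniformly bounded.

The mean value formula, applied between $x_i$ and the average state, gives
\begin{equation}\label{err}
\dot e=\mathsf A(x)e-\big(\Lambda\otimes\operatorname{diag}(0,I_m)\big)e^\tau.
\end{equation}
The matrix $\mathsf A$ depends continuously on $x$, and on $(q,a)$ in the $\mathcal C^1$ topology. Choose $t_1\ge T$ such that $\|e_{t_1}\|\le\frac14\|e_0\|$ for unperturbed solutions starting in $\mathcal B$. Every bounded continuous function $h$ satisfies
\begin{equation}\label{shift}
\Big|\int_0^t\big(h(s-\tau)-h(s-\tau')\big)ds\Big|\le2|\tau-\tau'|\sup|h|.
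\end{equation}
Compare the perturbed and unperturbed solutions with the same history in $\mathcal B$. By \eqref{shift} and Gronwall's inequality, $x'-x=o(1)$ on $[0,t_1]$, uniformly on $\mathcal B$, as the perturbation tends to zero. The same argument for \eqref{err} gives $|e'-e|=o(1)\|e_0\|$. Thus $\|e'_{t_1}\|\le\frac12\|e_0\|$ for small perturbations. Iterate this estimate, and use \eqref{err} to bound the growth of the error before the solution settles in $\mathcal B$. \qed

\subsection{Proof of Theorem \ref{surg}}

We may assume $\cN\neq\emptyset$. At a high output level, each node will broadcast a periodic signal that encodes a configuration in $\cN$ and a position in it. A downward drift acts on every node that is not broadcasting such a signal. All nodes can avoid the drift only if their signals describe a quotient of the actual network.

\subsubsection*{Step 1. The signals}

Take disjoint sets of \emph{labels} $\cV_2,\dots,\cV_K$ with $|\cV_j|=j$, and index the nodes of each $j$-node configuration in $\cN$ by $\cV_j$. Number all labels $\beta$, and then all ordered pairs $\beta\beta'$ of labels from a common $\cV_j$, by the integers $2,\dots,r$. Call these numbers $l(\beta)$ and $l(\beta\beta')$. Put $\omega=1/(rT)$.

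Let $E$ be the real space of complex vectors $\xi=(\xi^l)_{|l|\le r}$ with $\xi^{-l}=\overline{\xi^l}$, normed by $|\xi|^2=\sum_{l\ge0}|\xi^l|^2$. Write $\xi^\beta$ and $\xi^{\beta\beta'}$ for the corresponding components, and $\mathsf e_0$ for the unit vector of the component $l=0$. Define
\[
[\xi]=\sum_{|l|\le r}\xi^l\in\R,\qquad(\Omega_\theta\xi)^l=e^{\ii l\theta}\xi^l.
\]
Let $A\ge1$ and $\kappa\in(0,1)$ be constants, fixed below. For each label $\alpha$, let $O_\alpha$ be the set where $|\xi^\alpha|>\kappa/2$ and $|\xi^\beta|<\kappa/2$ for all labels $\beta\ne\alpha$. These open sets are disjoint. Define $F$, with values in $E$, on their union as follows. On $O_\alpha$, with $\alpha\in\cV_j$ and $z=\xi^1$, set
\begin{gather*}
F^0=0,\qquad F^1=(1-|z|^2)z,\qquad F^\beta=A\big(\kappa\delta_{\alpha\beta}z^{l(\beta)}-\xi^\beta\big),\\
F^{\beta\beta'}=\begin{cases}
\kappa z^{l(\beta\beta')-l(\beta')}\xi^{\beta'}-\xi^{\beta\beta'},&\beta=\alpha,\\
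0,&\beta\in\cV_j\setminus\{\alpha\},\\
-\xi^{\beta\beta'},&\beta\notin\cV_j.
\end{cases}
\end{gather*}
The map $F$ commutes with $\Omega_\theta$ and does not depend on $\xi^0$.

For $w=(w_1,\dots,w_k)\in E^k$, let $w^l\in\mathbb C^k$ collect the $l$th components. Given $c=(\Lambda,\tau)$, define
\begin{equation}\label{G}
G_c(w)^l=\big(F^l(w_i)\big)_{i=1}^k-e^{-\ii l\omega\tau}\Lambda w^l.
\end{equation}
This map commutes with a common rotation $\Omega_\theta$ of all nodes and is unchanged by a common shift along $\mathsf e_0$.

Let $c_*=(\Lambda_*,\tau_*)\in\cN$ have node set $\cV_j$. Let $X=X(c_*)$ be the $j\times j$ matrix whose column $\beta$ is column $\beta$ of
\[
\big(I+A^{-1}e^{-\ii l(\beta)\omega\tau_*}\Lambda_*\big)^{-1}.
\]
Fix $A$ so large that $\|X-I\|\le1/(8r)$ on $\cN$. For $\alpha\in\cV_j$, define $\bar w_\alpha=\bar w_\alpha(c_*)\in E$ by
\[
\bar w_\alpha^1=1,\qquad\bar w_\alpha^\beta=\kappa X_{\alpha\beta},\qquad\bar w_\alpha^{\beta\beta'}=\kappa^2X_{\beta\beta'}\qquad(\beta,\beta'\in\cV_j),
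\]
with all other components $l\ge0$ equal to zero. Then $\bar w_\alpha\in O_\alpha$. The components $F^0$, $F^1$ and $F^{\beta\beta'}$ vanish at $\bar w_\alpha$, and the corresponding components of $\bar w_\alpha$ do not depend on $\alpha$. Together with the definition of $X$, this gives $G_{c_*}(\bar w)=0$. Define the compact set
\[
\cZ=\{\Omega_\theta\bar w_\alpha(c_*)+s\mathsf e_0:\ c_*\in\cN,\ \alpha\text{ a node of }c_*,\ \theta\in\R,\ |s|\le1\}.
\]

\begin{lemma}\label{sound}
Let $c\in\cW$. Then $G_c$ has a zero in $\cZ^k$ if and only if $c$ has a quotient in $\cN$. For an isolated node ($k=1$, $\Lambda=0$, $\tau=0$) there is no such zero.
\end{lemma}

\noindent\textbf{Proof:} If $c_*\in\cN$ is a quotient through $P$, then $G_c(P\bar w)=PG_{c_*}(\bar w)=0$.

Conversely, let $G_c(w)=0$ with $w\in\cZ^k$. Since $F^0$, $F^1$ and $F^{\beta\beta'}$ vanish on $\cZ$, the corresponding vectors $w^l$ lie in $\ker\Lambda$. They are therefore constant across nodes. After a common rotation and shift, $w^0=0$ and $w^1=\one$. The common pair components then determine $j$ and $X$. Since $\bar w_\alpha$ depends only on $\alpha$ and $X$, we have $w=P\bar w(c_*)$ for a single $c_*\in\cN$, where $P$ is the matrix of some map $\phi$ into $\cV_j$.

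Comparing the label components of $G_c(w)=0$ and $PG_{c_*}(\bar w)=0$ gives
\begin{equation}\label{inter}
\Lambda P=P\Lambda_*X\Theta X^{-1},\qquad\Theta=\operatorname{diag}\big(e^{\ii l(\beta)\omega\Delta}\big),\quad\Delta=\tau-\tau_*.
\end{equation}
We have $X\Theta X^{-1}-\Theta=\big((X-I)(\Theta-I)-(\Theta-I)(X-I)\big)X^{-1}$. The norm of this matrix is at most $2\cdot\frac1{8r}\cdot r\omega|\Delta|\cdot2=\omega|\Delta|/2$. On the other hand, $l(\beta)\ge2$ and $l(\beta)\omega|\Delta|\le1$, so every diagonal entry of $\operatorname{Im}\Theta$ has modulus at least $\omega|\Delta|$.

If $\Delta\ne0$, the entrywise imaginary part of $X\Theta X^{-1}$ is thus invertible. The imaginary part of \eqref{inter} then gives $P\Lambda_*=0$. This is impossible, because $\Lambda_*$ has no zero row. Hence $\tau=\tau_*$ and $\Lambda P=P\Lambda_*$.

If $\phi$ were not onto, some $\beta$ outside its image would be adjacent to some $\phi(i)$. Then $(\Lambda P)_{i\beta}=0\ne(P\Lambda_*)_{i\beta}$. So $\phi$ is onto, $k\ge2$, and $c_*$ is a quotient of $c$. \qed

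\subsubsection*{Step 2. Stability of the signals}

Suppose that $c\in\cW$ has a quotient $c_*\in\cN$ through $P$. Then $G=G_c$ vanishes on the cylinder
\[
\cE=\{\Omega_\theta P\bar w+s\mathsf e_0:\theta,s\in\R\}\subset E^k,
\]
where the rotation and shift act on all nodes. Near $\cE$, let $\pi(p)$ be the nearest point of $\cE$ and $d(p)=|p-\pi(p)|$.

\begin{lemma}\label{diss}
The constant $\kappa$ can be fixed so that, for some $\mu,C>0$ independent of $c$, $c_*$ and $P$,
\[
\langle p-\pi(p),G(p)\rangle\le-2\mu\,d(p)^2,\qquad\|DG(p)\|\le C
\]
in a neighborhood of $\cE$. Here $\langle\cdot,\cdot\rangle$ is the real inner product on $E^k$.
\end{lemma}

\noindent\textbf{Proof:} The bound on $DG$ holds because $F$ acts node by node and $\|\Lambda\|\le\Gamma$. Likewise, $DG(P\bar w)=J_0+O(\kappa)$ uniformly, where $J_0$ retains only the blocks that are diagonal in $l$. Since $\cos(l\omega\tau)\ge\frac12$,
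\[
-\langle h,J_0h\rangle\ge\frac1{2\Gamma}\sum_{l\ge0}|\Pi h^l|^2+2|\operatorname{Re}h^1|^2+A\sum_\beta|h^\beta|^2+\sum_{\beta\beta'}|\Pi'_\beta h^{\beta\beta'}|^2.
\]
Here $\Pi'_\beta$ is the coordinate projection onto the class $\phi^{-1}(\beta)$ if $\beta$ is a node of $c_*$, and the identity otherwise. It retains at least $k/K$ coordinates. Splitting $f\in\mathbb C^k$ into its mean and $\Pi f$ gives
\[
|f-\Pi f|\le\sqrt K\,\big(|\Pi'_\beta f|+|\Pi f|\big).
\]
Consequently $-\langle h,J_0h\rangle\ge4\mu\operatorname{dist}(h,\mathcal T)^2$, with $\mu>0$ depending only on $K$ and $\Gamma$. The plane $\mathcal T$ is spanned by $\one$ in component $0$ and $\ii\one$ in component $1$.

The tangent plane of $\cE$ at $P\bar w$ is spanned by the first of these vectors and by $(\ii l(P\bar w)^l)_l$, which differs from the second by $O(\kappa\sqrt k)$. A vector $h$ normal to $\cE$ thus has a component of size $O(\kappa)|h|$ along $\mathcal T$. For small $\kappa$ we obtain $\langle h,DG(P\bar w)h\rangle\le-3\mu|h|^2$ for all normal $h$. By symmetry, the same holds along $\cE$. Taylor's formula finishes the proof. \qed

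\subsubsection*{Step 3. The system $\hat\Sigma$}

Let $V$ be the storage function of $\Sigma$ and $V_*$ its bound from Lemma \ref{bound}. Take any
\[
R>\max\{|y|:V(\zeta,y)\le V_*+1\}.
\]
Choose $Y$ with $Y+[\xi]\ge R+2$ on $\cZ$. Choose a smooth $\sigma$, compactly supported in $(R,\infty)$, with $\sigma(y)=y-Y$ near $\{Y+[\xi]:\xi\in\cZ\}$. The new internal state $\xi\in E$ obeys
\begin{equation}\label{filter}
\dot\xi^l=\ii l\omega\xi^l+v,\qquad v=\sigma(y)-[\xi].
\end{equation}
When $\sigma=0$, the derivative of $\sum_{|l|\le r}|\xi^l|^2$ is $-2[\xi]^2$, and $[\xi]\equiv0$ forces $\xi=0$. So \eqref{filter} is an exponentially stable linear system with the bounded input $\sigma(y)$.

Let $M$ be a large constant, to be fixed in Step 5 using only the data of Steps 1 and 2. Choose a smooth, compactly supported $\Phi:E\to\R$ such that
\[
\Phi(\xi)=[\xi]-M\xi^0+\sum_{l\ne0}\frac{F^l(\xi)}{\ii l\omega}\qquad\text{near }\cZ.
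\]
Let $g(\xi,y)$ be its derivative along \eqref{filter}. Choose $\rho$ so that the periodic responses $\zeta$ to all signals $y(t)=Y+[\Omega_{\omega t}\xi]$, $\xi\in\cZ$, satisfy $|\zeta|\le\rho-1$. Put
\[
Z=\{(\zeta,\xi,y):|\zeta|\le\rho,\ \xi\in\cZ,\ y=Y+[\xi]\}.
\]
Let $\psi$ be a smooth function with values in $[0,1]$ that vanishes exactly on $Z$ and equals $1$ outside a compact subset of $\{y>R+1\}$. Let $\chi(y)\in[0,1]$ be smooth, with $\chi=0$ for $y\le R$ and $\chi=1$ for $y\ge R+1$. For a constant $B>0$, the system $\hat\Sigma$ consists of $\dot\zeta=q(\zeta,y)$, equation \eqref{filter}, and
\begin{equation}\label{hat}
\dot y=\hat a+u,\qquad\hat a=(1-\chi)a+\chi\,(g-D),\qquad D=\psi\,(B+2+a^2+g^2).
\end{equation}
The first assertion of (a) is immediate, and (H2) holds with a block diagonal matrix.

Where $\psi=1$, we have $g-D<\min(-B,a)$ and hence $y(\hat a-a)\le0$. Elsewhere, $y(\hat a-a)$ is bounded above by a constant independent of $B$. Since $\partial V/\partial y=y$, two conclusions follow. First, $V$ still satisfies \eqref{H1}, with its original constants, wherever $y\le R+1$. Second, the sum of $V$ and a quadratic Lyapunov function for \eqref{filter} satisfies (H1) for $\hat\Sigma$, with constants independent of $B$. So $\hat\Sigma$ is admissible. By Lemma \ref{bound}, we can fix $B$ so that, for all $c\in\cW$,
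\begin{equation}\label{B}
|u_i(t)|<B\qquad\text{for }t\ge t_0,
\end{equation}
where $t_0\ge T$ is uniform on bounded sets of histories.

We record two identities. By \eqref{hat},
\begin{equation}\label{balance}
\frac{d}{dt}\big(y-\Phi(\xi)\big)=u-D\qquad\text{whenever }y\ge R+1.
\end{equation}
Because $F$ commutes with $\Omega_\theta$, along \eqref{filter} we have $\frac d{dt}F^l(\xi)=\ii l\omega F^l(\xi)+O(|v|)$. Also $\dot\xi^0=v$. Therefore, near $Z$,
\begin{equation}\label{veq}
\dot v=-Mv+[F(\xi)]+u-D+O(|v|),
\end{equation}
where the constant in $O(|v|)$ does not depend on $M$ or $B$.

\subsubsection*{Step 4. Proof of (a) and (b)}

Let $c\in\cW$ have no quotient in $\cN$, or consider an isolated node. Take any solution. By \eqref{B}, for $t\ge t_0$ we have $\dot y_i<0$ whenever $y_i=R+1$. A node that enters $\{y_i<R+1\}$ after $t_0$ therefore stays there. Let $\mathcal I$ be the set of nodes with $y_i\ge R+1$ for all $t\ge t_0$. We claim that $\mathcal I$ is empty.

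Suppose not. Sum \eqref{balance} over $\mathcal I$. Edges within $\mathcal I$ cancel, and we obtain
\begin{equation}\label{sum}
\frac d{dt}\sum_{i\in\mathcal I}\big(y_i-\Phi(\xi_i)\big)=-\sum_{i\in\mathcal I}D(x_i)-\sum_{i\in\mathcal I,\,j\notin\mathcal I}\gamma a_{ij}(y_i^\tau-y_j^\tau).
\end{equation}
For large $t$, both sums on the right are nonnegative. The sum on the left is bounded. Thus $D(x_i)$ is integrable for $i\in\mathcal I$. It is also uniformly continuous, so it tends to zero, and $x_i$ approaches $Z$. In particular, $\liminf y_i\ge R+2$ on $\mathcal I$. If some node were outside $\mathcal I$, connectedness would keep the last sum in \eqref{sum} bounded away from zero, which is impossible.

So all nodes approach $Z$. By the Arzel\`a--Ascoli theorem, a sequence of time translates converges to a solution that lies in $Z^k$ for all $t\in\R$. Along it $v_i=0$ and $D=0$. By \eqref{filter}, $\xi_i(t)=\Omega_{\omega t}w_i$ with constant $w_i\in\cZ$. Now \eqref{veq} and \eqref{coup} give
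\[
\sum_{|l|\le r}e^{\ii l\omega t}G_c(w)^l=0\qquad\text{for all }t.
\]
Hence $G_c(w)=0$, contradicting Lemma \ref{sound}. This proves the claim.

The time needed to reach $\{\max_iy_i<R+1\}$ after $t_0$ is uniform on bounded sets of histories. Indeed, the histories $x_{t_0}$ lie in a compact set. Every solution starting in that compact set reaches this open set at some time, and so do nearby solutions. A finite subcover gives the bound. From then on \eqref{H1} holds for $V$, so Lemma \ref{bound} gives $y_i<R$ after a further uniform time. This proves (a).

After that time, $(\zeta,y)$ solves the network equations of $\Sigma$, and each $\xi_i$ solves the same stable linear equation. Before it, \eqref{err} bounds the growth of the error by a uniform factor. Hence $c\in\cS(\Sigma)$ implies $c\in\cS(\hat\Sigma)$. Conversely, solutions for $\Sigma$ satisfy $y_i<R$ after a uniform time. With $\xi=0$ they are then solutions for $\hat\Sigma$. This proves (b).

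\subsubsection*{Step 5. Proof of (c)}

We use the notation of Step 2. Each $w\in\cE$ with $|s|\le1$ gives a periodic solution
\begin{equation}\label{per}
\xi_i=\Omega_{\omega t}w_i,\qquad y_i=Y+[\xi_i],
\end{equation}
with $\zeta_i$ the periodic response to $y_i$. It is nonsynchronous, because different classes lie in different sets $O_\alpha$. Let $\bar x$ be the solution for $w=P\bar w$.

For a solution near $\bar x$, put $w_i(t)=\Omega_{-\omega t}\xi_i(t)$ and $v=(v_1,\dots,v_k)$. Then
\begin{equation}\label{weq}
\dot w^l=e^{-\ii l\omega t}v.
\end{equation}
The smooth function $D\ge0$ vanishes to second order on $Z$. In a small enough neighborhood of $\bar x$, which may depend on $M$, $B$ and $c$, the vector $(D(x_i))_i$ therefore has norm at most $(|v|+d(w))/M$. Until $M$ is fixed, all implied constants below are independent of $M$, $B$ and $c$.

For $t\ge T$, \eqref{weq} gives $w(t-\tau)=w(t)+O(\|v_t\|)$. So \eqref{veq} becomes
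\begin{equation}\label{veq2}
\dot v=-Mv+\sum_{|n|\le r}e^{\ii n\omega t}G(w)^n+O\big(\|v_t\|+d(w)/M\big).
\end{equation}
Define $p\in E^k$ by
\[
p^l=w^l+\frac1M\Big(e^{-\ii l\omega t}v-\sum_{n\ne l}\frac{e^{\ii(n-l)\omega t}}{\ii(n-l)\omega}\,G(w)^n\Big).
\]
Since $|G(w)|=O(d(w))$, we have $|p-w|=O\big((|v|+d(w))/M\big)$. Write $d=d(p)$. For large $M$, it follows that $d(w)\le2d+|v|$.

Differentiate $p$, using \eqref{weq}, \eqref{veq2} and $\frac d{dt}G(w)=O(|v|)$. The term $-Mv$ cancels $\dot w^l$, and the oscillating terms with $n\neq l$ cancel. What remains is
\[
\dot p=\frac1M\Big(G(p)+O\big(\|v_t\|+d/M\big)\Big).
\]
By Lemma \ref{diss} and \eqref{veq2}, there is a constant $C_1$ such that
\begin{equation}\label{ineq}
\dot d\le\frac1M\Big(-2\mu d+C_1\|v_t\|+\frac{C_1d}{M}\Big),\qquad
\frac d{dt}|v|\le-M|v|+C_1\|v_t\|+C_1d,
\end{equation}
wherever $d\ne0$ and $v\ne0$, respectively.

Let $\ell(t)=\delta e^{-\mu t/M}$ with $\delta>0$ small. If the initial history is within a sufficiently small multiple of $\delta$ of $\bar x_0$, then
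\begin{equation}\label{bar}
d<\ell,\qquad|v|<2C_1\ell/M
\end{equation}
hold on $[0,T]$. Suppose that one of them first fails at a later time. If $e^{\mu T/M}\le2$, then $\|v_t\|\le4C_1\ell/M$ at that time. In the two cases, \eqref{ineq} gives respectively
\[
\dot d\le\frac\ell M\Big(-2\mu+\frac{4C_1^2+C_1}{M}\Big)<\dot\ell,\qquad
\frac d{dt}|v|\le\ell\Big(-C_1+\frac{4C_1^2}{M}\Big)<\frac{2C_1}{M}\dot\ell,
\]
provided that $M$ is large. Both are contradictions. We fix such an $M$, which is independent of $B$ and $c$.

Thus \eqref{bar} holds as long as the solution stays in the chosen neighborhood. By \eqref{weq}, the total variation of $w$ during that time is $O(\delta)$. So $\xi$ and $y$ stay within $O(\delta)$ of their values on $\bar x$, and by (H2) so does $\zeta$. For small $\delta$, the solution therefore never leaves the neighborhood. Then $v\to0$ and $w$ converges to a point of $\cE$, both exponentially. By (H2) again, the solution is within $O(\delta e^{-\mu't})$, for some $\mu'>0$, of a solution \eqref{per} with $|\theta|+|s|=O(\delta)$. This proves (c). \qed

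\subsection{Proof of Theorem \ref{main}}

Assume (i). Openness follows from Lemma \ref{open}. If $\Lambda P=P\Lambda'$, each solution $x'$ for $(\Lambda',\tau)$ lifts to the solution $(P\otimes I_n)x'$ for $(\Lambda,\tau)$. The classes have equal size, so the norms of the two errors differ by a constant factor. Hence synchronization passes to quotients. Quotients of elements of $\cW_K$ lie in $\cW_K$, and (ii) follows.

Assume (ii). The set $\cN=\cW_K\setminus\cS$ is compact. Apply Theorem \ref{surg} to $\cN$ and $\Sigma_{\Gamma,T}$. A configuration in $\cS$ has no quotient in $\cN$, so it synchronizes by (b) and Lemma \ref{base}. A configuration in $\cN$ is its own quotient, so (c) applies. \qed

\subsection{Proofs of the Corollaries}

\textbf{Corollary \ref{shape}.} Choose a window containing all configurations involved, and apply Theorem \ref{surg} to $\Sigma_{\Gamma,T}$. For (a), let $\cN$ consist of the $(\gamma L,\tau)$ with $(\gamma,\tau)$ in the rectangle but not in $\mathcal O$. If $\gamma'L$ is a quotient of $\gamma L$, it is a relabeling, and comparing traces gives $\gamma'=\gamma$. This proves (a). For (b), take $\cN=\{c'\}$ when $c'$ is not a quotient of $c$. The other direction was proved above. \qed

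\medskip\noindent\textbf{Corollary \ref{rank}.} If $hL_j$ is a quotient of $L_i$ with $h>0$, then $\bar\tau(\gamma L_i)\le\bar\tau(\gamma hL_j)$ for all $\gamma$. This gives necessity.

For sufficiency, let $T=\max_jt_j$ and choose $\Gamma$ with $(L_j,0)\in\cW(\Gamma,T)$ for all $j$. By Lemma \ref{base}, there is an interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ such that, for $\gamma$ outside it, the network of systems $\Sigma_{\Gamma,T}$ on $\gamma L_j$ has an unstable transversal mode at the origin for some delay below $t_j$. Such a mode excludes synchronization, as one sees by linearizing the estimate in Definition 3. Apply Theorem \ref{surg} to $\Sigma_{\Gamma,T}$ with
\[
\cN=\{(\gamma L_j,t_j):\gamma_-\le\gamma\le\gamma_+,\ 1\le j\le N\},
\]
using a larger window that contains $\cN$. By (a), the unstable modes persist for every $\gamma$ outside the interval. Together with (c), this gives $\tau^*(L_j)\le t_j$.

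If $\tau<t_i$, the hypothesis shows that $(L_i,\tau)$ has no quotient in $\cN$. It synchronizes by (b) and Lemma \ref{base}. Hence $\tau^*(L_i)\ge t_i$. \qed

\medskip\noindent\textbf{Corollary \ref{hard}.} A cubic graph \emph{covers} the complete graph on four nodes if its nodes can be split into four classes so that each node has exactly one neighbor in every other class. Deciding this is NP-complete \cite{Kra,BJ}. Components can be tested separately, so it suffices to consider connected cubic graphs with $k\ge12$ nodes.

Let $L_0$ be the Laplacian of such a graph. Its complement, with all weights $1/k$, has Laplacian $L=\Pi_k-L_0/k$. The nonzero eigenvalues of $L$ lie in $[1-6/k,1]\subset[\frac12,1]$, and the common weight does not affect $\tau^*$.

Partitions into four equal classes satisfy $\Pi_kP=P\Pi_4$. So $h\Pi_4$ is a quotient of $L$ exactly when $L_0P=k(1-h)P\Pi_4$ for such a partition. This says that each node of the cubic graph has $k(1-h)/4$ neighbors in every other class. That integer is positive by connectedness, and so equals one. Hence $L$ has a quotient of the form $h\Pi_4$ if and only if the cubic graph is a cover, and then $h=1-4/k$.

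By Lemma \ref{base} for $\Sigma_{2,\varrho}$, choose $[\gamma_-,\gamma_+]$, independently of the graph, so that for $\gamma$ outside it the network $\gamma L$ has an unstable transversal mode for some delay below $1$. Apply Theorem \ref{surg} to $\Sigma_{2,\varrho}$, in a large enough window, with
\[
\cN=\{(\gamma\Pi_4,1):\gamma_-/2\le\gamma\le\gamma_+\}.
\]
If the cubic graph is a cover, (a) and (c) give $\tau^*(L)\le1$. Otherwise, (b) gives $(L,\tau)\in\cS(\hat\Sigma)$ for all $\tau\le\varrho$. \qed

\subsection{Proof of Proposition \ref{rob}}

Take the system from the proof of Theorem \ref{main}, with $\cN=\cW_K\setminus\cS$. If $\cN$ is empty, Lemma \ref{open} and compactness suffice. Otherwise, add to $\hat a$ the term $-\vartheta\xi^0$, multiplied by a compactly supported cutoff equal to $1$ near $Z$. For each $c\in\cN$, the solution $\bar x$ of Step 5 with $P=I$ has $\xi_i^0=0$, so it remains a solution. Let $U_\vartheta$ be its monodromy operator over the period $2\pi/\omega$. By \eqref{shift} and Gronwall's inequality, $U_\vartheta$ and $\partial_\vartheta U_\vartheta$ are norm-continuous in $(c,\vartheta)$.

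Divide the last estimate of Step 5 by $\delta$ and let $\delta\to0$. It shows that the powers of $U_0$ converge exponentially to a projection onto the plane spanned by the derivatives $\partial_\theta,\partial_s$ of the family \eqref{per}. The phase direction $\partial_\theta$ is fixed by every $U_\vartheta$. Modulo this direction, $U_0$ has the simple eigenvalue $1$, with eigenvector $\partial_s$, and the rest of its spectrum lies strictly inside the unit circle.

Let $W=\sum_i(y_i-\Phi(\xi_i))$. By \eqref{balance}, near $\bar x$ we have
\[
\dot W=-\sum_iD(x_i)-\vartheta\sum_i\xi_i^0.
\]
Since $dD=0$ on $Z$, the differential $dW$ is a left eigenvector of $U_0$ with eigenvalue $1$. It vanishes on $\partial_\theta$, and $dW(\partial_s)=kM$. Linearizing the identity for $\dot W$ gives
\[
dW(U_\vartheta\partial_s)=kM-2\pi k\vartheta/\omega+o(\vartheta).
\]
The simple eigenvalue therefore moves to $1-2\pi\vartheta/(\omega M)+o(\vartheta)$, uniformly on the compact set $\cN$. For small $\vartheta>0$, all nontrivial Floquet multipliers lie inside the unit circle. The orbit of $\bar x$ is then exponentially orbitally stable \cite[Ch.~10]{HVL} for every $c\in\cN$. Fix such a $\vartheta$, small enough that $\cS'$ still synchronizes, which is possible by Lemma \ref{open} and compactness.

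For each $c\in\cN$ there are now $\delta,t_1>0$ such that the time-$t_1$ map sends the $\delta$-neighborhood of the orbit into its $\delta/2$-neighborhood, with $|e|$ bounded away from zero in between. By the continuity estimate in the proof of Lemma \ref{open}, the $\delta$-neighborhood is still mapped into itself, with $|e|$ bounded away from zero, for nearby configurations and vector fields. Compactness of $\cN$ gives a common bound on the allowed perturbation. Lemma \ref{open} and compactness do the same for $\cS'$. \qed

\begin{thebibliography}{99}\small
\bibitem{Ang} D. Angluin. Local and global properties in networks of processors. \emph{Proc. 12th ACM STOC}, 82--93, 1980.
\bibitem{BJ} O. B\'ilka, J. Jir\'asek, P. Klav\'ik, M. Tancer, and J. Volec. On the complexity of planar covering of small graphs. arXiv:1108.0064, 2011.
\bibitem{Can} E. A. Canale. From weighted to unweighted graphs in synchronizing graph theory. arXiv:2209.06362, 2022.
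\bibitem{DCH} Z. Duan, G. Chen, and L. Huang. Disconnected synchronized regions of complex dynamical networks. arXiv:0706.2899, 2007.
\bibitem{GST} M. Golubitsky, I. Stewart, and A. T\"or\"ok. Patterns of synchrony in coupled cell networks with multiple arrows. \emph{SIAM J. Appl. Dyn. Syst.}, 4:78--100, 2005.
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{KKP} A. Korman, S. Kutten, and D. Peleg. Proof labeling schemes. \emph{Distributed Computing}, 22:215--233, 2010.
\bibitem{Kra} J. Kratochv\'il. Regular codes in regular graphs are difficult. \emph{Discrete Math.}, 133:191--205, 1994.
\bibitem{MNR} C. Murguia, H. Nijmeijer, and J. Ruths. Synchronization in networks of diffusively coupled nonlinear systems: robustness against time-delays. arXiv:1710.11276, 2017.
\bibitem{Pav} A. Pavlov, A. Pogromsky, N. van de Wouw, and H. Nijmeijer. Convergent dynamics, a tribute to Boris Pavlovich Demidovich. \emph{Systems Control Lett.}, 52:257--261, 2004.
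\bibitem{Pec} L. M. Pecora. Synchronization conditions and desynchronizing patterns in coupled limit-cycle and chaotic systems. \emph{Phys. Rev. E}, 58:347--360, 1998.
\bibitem{PC} L. M. Pecora and T. L. Carroll. Master stability functions for synchronized coupled systems. \emph{Phys. Rev. Lett.}, 80:2109--2112, 1998.
\bibitem{PN} A. Pogromsky and H. Nijmeijer. Cooperative oscillatory behavior of mutually coupled dynamical systems. \emph{IEEE Trans. Circuits Syst. I}, 48:152--162, 2001.
\bibitem{SE} Y. Sokolov and G. B. Ermentrout. When is sync globally stable in sparse networks of identical Kuramoto oscillators? arXiv:1812.08153, 2018.
\bibitem{SMHN} E. Steur, W. Michiels, H. Huijberts, and H. Nijmeijer. Networks of diffusively time-delay coupled systems: conditions for synchronization and its relation to the network topology. \emph{Physica D}, 277:22--39, 2014.
\bibitem{SN} E. Steur and H. Nijmeijer. Synchronization in networks of diffusively time-delay coupled (semi-)passive systems. \emph{IEEE Trans. Circuits Syst. I}, 58:1358--1371, 2011.
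\bibitem{Tay} R. Taylor. Finding non-zero stable fixed points of the weighted Kuramoto model is NP-hard. arXiv:1502.06688, 2015.
\bibitem{Wil} F. W. Wilson. On the minimal sets of non-singular vector fields. \emph{Ann. of Math.}, 84:529--536, 1966.
\bibitem{WC} C. W. Wu and L. O. Chua. On a conjecture regarding the synchronization in an array of linearly coupled dynamical systems. \emph{IEEE Trans. Circuits Syst. I}, 43:161--165, 1996.
\end{thebibliography}

\end{document}
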